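\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{\bf The Price of Budget Splitting:\\ How Much Data Pays for Private Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Full-data private conformal prediction avoids a holdout set by moving part of the privacy budget from training to calibration. We ask how many additional records make up for this loss. The \emph{price} of a calibration budget $\kappa$ is the number of extra records needed to reproduce the output law of any learner with $n$ records and budget $\mu$, using only the remaining budget $\sqrt{\mu^2-\kappa^2}$. For fixed $\mu$, and for $\kappa=n^{-o(1)}$ bounded away from $\mu$, we prove that the price under zero-concentrated differential privacy is
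\[
n\kappa^2\exp\big\{(\mu+o(1))\sqrt{2\log n}\big\}.
\]
The same formula holds under Gaussian differential privacy, up to an additive $o(n)$. There is therefore a threshold near $\kappa=\exp\{-\mu\sqrt{(\log n)/2}\}$. Below it, calibration costs a vanishing fraction of the data for every learner. Above it, budget splitting can be worse than data splitting by an unbounded factor, and all fixed allocations have the same price to first order in the exponent. The upper bound comes from a new transformation, capped subsampling. The lower bound is a risk minimization problem, and it yields a gap in prediction-interval length.
\end{abstract}

\section{Introduction}

A private conformal predictor reads sensitive data twice, first to train a model and then to calibrate a threshold. The two stages can share the data in two ways. Under data splitting, each stage receives some of the records and the whole privacy budget. Under budget splitting, each receives all of the records and some of the budget.

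\citet{cho} develop the second approach in their method DP-SCP. If the total guarantee is $\mu$-Gaussian differential privacy (GDP) and calibration uses $\kappa$, training is left with $\nu=\sqrt{\mu^2-\kappa^2}$. They motivate this design by a rough calculation for convex optimization, where the privacy error depends on the product of the sample size and the budget. Dividing the budget by $\sqrt2$ then does less harm than halving the sample. DP-SCP, however, accepts an arbitrary private learner, and the calculation does not cover that generality. This leaves the following question:

\begin{center}
\emph{How many extra records compensate an arbitrary learner\\ for the budget it gives up to calibration?}
\end{center}

The convex calculation suggests $n(\mu/\nu-1)$ records, which is of order $n\kappa^2$. The usual way to turn records into privacy is subsampling, but it does not settle the question. A subsampled Gaussian mechanism has the same GDP parameter as the original, at every positive sampling rate. Nor can we afford an argument that loses a constant factor, because a small $\kappa$ lowers the training budget only by a factor $1-o(1)$.

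We show that the dependence on $\kappa^2$ is correct, and that the worst case carries an additional factor $\exp\{(\mu+o(1))\sqrt{2\log n}\}$. This factor outgrows every power of $\log n$. Giving calibration one percent of the budget can thus cost far more than giving it half of the data. On the other hand, a suitably vanishing budget costs only $o(n)$ records, and it still keeps the noise in the calibration counts at $n^{o(1)}$.

\subsection{Related Literature and Our Contributions}

The question connects private conformal prediction, privacy amplification, and lower bounds for private estimation and sampling.

\citet{angelopoulos} privatize calibration on held-out data. \citet{cho} and \citet{wu} calibrate on the training data and study the resulting coverage. \citet{cho} also compare several budget allocations experimentally. Our concern is the cost that such an allocation imposes on training, in the worst case over learners.

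Subsampling amplifies pure and approximate differential privacy \citep{klnrs,balle}, and \citet{dong} determine its effect on tradeoff functions. It does not improve the parameter of zero-concentrated differential privacy (zCDP), which was one motivation for the relaxed definition of \citet{tcdp}; see also \citet{steinke}. \citet{chen} give the optimal conversion from zCDP to GDP. That conversion changes the parameter, so we need a separate argument for GDP. Our construction uses a Kullback--Leibler projection onto distributions with capped weights. Such projections have been used to limit the weight of a record in private linear programming and boosting \citep{hsu,bcs}. We apply one to the posterior law of a subsample given the output.

Packing arguments \citep{hardt,bunsteinke} show that the sample size must in general grow in proportion to the inverse budget, up to constants. They do not give an unbounded factor when $\mu/\nu$ is bounded. \citet{rsss} study private sampling from a discrete distribution, and \citet{cheu} and \citet{tasnim} solve it by mixing the empirical and uniform distributions. Our hard instance combines that sampler with a packing argument and a distance-based score of the kind used by \citet{asi}.

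Our contributions are as follows.
\begin{itemize}
\item \textbf{Methodological.} We introduce capped subsampling. It applies to any zCDP mechanism and any number of extra records, and it lowers the privacy parameter with no constant-factor loss (Theorem~\ref{thm:cap}). A further round of ordinary subsampling gives exact GDP (Proposition~\ref{prop:gdp}).
\item \textbf{Theoretical.} We determine the worst-case price of a calibration budget, including the constant in the exponent, and locate the threshold between a negligible and a superlinear price (Theorem~\ref{thm:price}). We know of no earlier published bound that identifies either regime.
\item \textbf{Statistical.} The lower bound holds for population risk (Theorem~\ref{thm:hard}) and for the length of prediction intervals (Corollary~\ref{cor:length}). It is therefore not an artifact of asking to reproduce a whole output law.
\end{itemize}

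Section~\ref{sec:background} defines the price, Section~\ref{sec:cap} presents capped subsampling, and Section~\ref{sec:price} states the matching bounds. Section~\ref{sec:conclusion} discusses their scope. All proofs are in the Supplementary Material.

\section{Background and Motivation}\label{sec:background}

\subsection{Differential Privacy}

A mechanism with $n$ inputs is a Markov kernel $M$ from $\mathcal Z^n$ to $\Theta$, where both spaces are standard Borel. Since we compare fixed sample sizes, two datasets are \emph{adjacent} if they differ in one position. (\citet{cho} use addition or deletion instead.) Throughout, $U$ and $U'$ denote the output laws of a mechanism on an ordered pair of adjacent datasets. Let $\Phi$ be the standard normal distribution function, and put
\[
B_\mu(x)=\Phi(\Phi^{-1}(x)+\mu),\qquad
\ell(x)=\sqrt{2\log(1/x)},\qquad s_n=\sqrt{2\log n}.
\]

\begin{definition}[\citealp{dong,bunsteinke}]
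A mechanism is $\mu$-GDP if, for all adjacent inputs,
\begin{equation}\label{eq:gdp}
U(E)\le B_\mu(U'(E))\quad\text{for every event }E.
\end{equation}
It is $\mu$-CDP if, for all adjacent inputs, $U\ll U'$ and
\begin{equation}\label{eq:cdp}
\E_U\big[(dU/dU')^\lambda\big]\le e^{\lambda(1+\lambda)\mu^2/2}\quad\text{for every }\lambda>0.
\end{equation}
\end{definition}

Thus $\mu$-CDP is our abbreviation for $(\mu^2/2)$-zCDP. Every $\mu$-GDP mechanism is $\mu$-CDP. In either notion, parameters $\nu$ and $\kappa$ compose to $\sqrt{\nu^2+\kappa^2}$. Both \eqref{eq:gdp} and \eqref{eq:cdp} are preserved when pairs $(U,U')$ are mixed with common weights, because $B_\mu$ is concave and $(u,u')\mapsto u^{1+\lambda}(u')^{-\lambda}$ is convex.

\subsection{Training and Calibration}

A conformal predictor trains a model $\theta$ and reports $\{y:S(x,y;\theta)\le t\}$, where $S$ is a score and the threshold $t$ is calibrated to give coverage near $1-\alpha$. DP-SCP finds $t$ by a binary search on noisy counts of the training scores. With $O(\log n)$ steps and budget $\kappa$, each count has Gaussian noise of standard deviation $O(\sqrt{\log n}/\kappa)$. Any $\kappa=n^{-o(1)}$ therefore makes this noise negligible relative to $\sqrt n$. We write $\nu=\sqrt{\mu^2-\kappa^2}$ for the remaining training budget.

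\subsection{The Price of a Calibration Budget}

Suppose a split pipeline trains on $n$ records with budget $\mu$. A full-data pipeline matches its model under every bounded measure of quality if it reproduces the law of that model.

\begin{definition}[Price]
Fix $\gamma\in(0,1)$. A mechanism $M'$ with $N$ inputs \emph{simulates} a mechanism $M$ with $n$ inputs if, for every distribution $P$, their output laws on i.i.d.\ samples from $P$ are within $\gamma$ in total variation. The price $m_{\rm GDP}(n,\kappa)$ is the least $m\ge0$ such that every $\mu$-GDP mechanism with $n$ inputs, on any spaces $\mathcal Z$ and $\Theta$, is simulated by a $\nu$-GDP mechanism with $n+m$ inputs. The price $m_{\rm CDP}(n,\kappa)$ is defined likewise.
\end{definition}

An even data split pays for calibration with $n$ extra records. So budget splitting is at least as good as an even split, for every learner, when its price is at most $n$.

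To see why ordinary subsampling is not enough, suppose one record shifts the output from $N(0,1)$ to $N(\mu,1)$. After subsampling at rate $q$, the second law is $(1-q)N(0,1)+qN(\mu,1)$. Its probability of $(t,\infty)$ is at least $q\Phi(\mu-t)$, which exceeds $\Phi(\nu-t)$ for large $t$ whenever $\nu<\mu$. An extreme output reveals that the record was sampled, and the sampling then gives little protection.

\section{Capped Subsampling and Privacy Guarantee}\label{sec:cap}

This section describes a mechanism that suppresses outputs which reveal too much about the subsample.

\subsection{Overall Procedure}

Let $M$ be $\mu$-CDP with $n$ inputs, and let $D$ have $N>n$ records. Let $\pi_0$ be the uniform law on ordered $n$-tuples $I$ of distinct indices in $[N]$. The laws $M(D_I)$ are mutually absolutely continuous, so they have positive densities $f_I$ with respect to a common measure. The output density of ordinary subsampling and the posterior of $I$ given the output are
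\[
F_D(\theta)=\E_{\pi_0}f_I(\theta),\qquad
\pi_\theta(I)=\pi_0(I)f_I(\theta)/F_D(\theta).
\]
For $r\in[n/N,1)$, let $\Pi_r$ be the set of laws $\pi$ with $\pi(i\in I)\le r$ for every $i\in[N]$. This set is compact and contains $\pi_0$.

\begin{algorithm}[ht]
\caption{Capped Subsampling}\label{alg:cap}
\begin{algorithmic}[1]
\State \textbf{Input:} Dataset $D\in\mathcal Z^N$, mechanism $M$ with $n$ inputs, cap $r$
\Repeat
\State Draw $I\sim\pi_0$ and $\theta\sim M(D_I)$
\State $\Delta\gets\min_{\pi\in\Pi_r}\KL(\pi\,\|\,\pi_\theta)$
\State Accept $\theta$ with probability $e^{-\Delta}$
\Until{a draw is accepted}
\State \textbf{Output:} The accepted $\theta$, and nothing else
\end{algorithmic}
\end{algorithm}

An output is always accepted if no record has posterior inclusion probability above $r$. Otherwise it is penalized according to the distance of the posterior from $\Pi_r$. On standard Borel spaces $\pi_\theta$ has a version jointly measurable in $(D,\theta)$, so the algorithm defines a mechanism.

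\subsection{Privacy Analysis}

\begin{theorem}[Capped subsampling]\label{thm:cap}
Let $M$ be $\mu$-CDP with $n$ inputs, let $N>n$ and $\beta\in(0,1)$, and set
\begin{equation}\label{eq:r}
\varepsilon=\mu\sqrt{2\log(N/\beta)}+\frac{\mu^2}2,\qquad
r=\frac{ne^\varepsilon}{ne^\varepsilon+N-n}.
\end{equation}
Then Algorithm~\ref{alg:cap} has the following properties.

\textnormal{(i)} \textbf{Accuracy.} For every $D$, its output law is within $\beta$ of $F_D$ in total variation.

\textnormal{(ii)} \textbf{Privacy.} It is $\big(\sqrt r\,\mu+\ell(1-\beta)\big)$-CDP.
\end{theorem}

A subsample of an i.i.d.\ sample is i.i.d., so part (i) gives a simulation whenever $\beta\le\gamma$. The term $\ell(1-\beta)$ is at most $2\sqrt\beta$ for $\beta\le1/2$. Ignoring this term, the equation $\sqrt r\,\mu=\nu$ reads
\[
\frac{N-n}{n}=e^\varepsilon\,\frac{\kappa^2}{\nu^2}.
\]
The factor $e^\varepsilon$ bounds the likelihood ratio that a typical output provides about any one of the $N$ records.

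The CDP and GDP constraints agree asymptotically on very rare events. On all other events, part (i) lets Algorithm~\ref{alg:cap} inherit an approximate GDP bound from a GDP learner. Together these facts give \eqref{eq:gdp} up to a multiplicative factor, which ordinary subsampling can remove. Write $g_\nu=\Phi(\nu/2)/\Phi(-\nu/2)>1$.

\begin{proposition}\label{prop:gdp}
Let $\Lambda\ge1$. Suppose a mechanism with $N$ inputs satisfies $U(E)\le\Lambda B_\nu(U'(E))$ for all adjacent inputs and all events $E$. If
\[
N'\ge N\Big\{1+\frac{(\Lambda-1)g_\nu}{g_\nu-1}\Big\},
\]
then running it on $N$ records sampled without replacement from $N'$ records is $\nu$-GDP.
\end{proposition}

This is essentially a consequence of the subsampling theorem of \citet{dong}. We include a direct proof.

\section{Price Analysis}\label{sec:price}

We first state the price, then describe the problem that attains it, and finally translate that problem into prediction intervals.

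\subsection{The Sharp Worst-Case Price}

\begin{theorem}\label{thm:price}
Fix $\mu>0$ and $\gamma\in(0,1)$. Let $\kappa=\kappa_n>0$ satisfy $\log(1/\kappa_n)=o(\log n)$ and $\limsup_n\kappa_n<\mu$. For all fixed $0<a<\mu<b$ and $\zeta>0$, the following hold for sufficiently large $n$.

\textnormal{(i)} \textbf{Concentrated DP.}
\[
n\kappa^2e^{as_n}\le m_{\rm CDP}(n,\kappa)\le n\kappa^2e^{bs_n}.
\]

\textnormal{(ii)} \textbf{Gaussian DP.}
\[
n\kappa^2e^{as_n}\le m_{\rm GDP}(n,\kappa)\le n\kappa^2e^{bs_n}+\zeta n.
\]
The lower bound holds even if the learner must be $\mu$-GDP while its simulator need only be $\nu$-CDP.
\end{theorem}

Substituting particular budgets gives the following.

\begin{corollary}[Threshold]\label{cor:threshold}
Let $m$ denote either price.

\textnormal{(i)} For every fixed $\kappa\in(0,\mu)$, we have $m=n\exp\{(\mu+o(1))\sqrt{2\log n}\}$.

\textnormal{(ii)} For $\kappa=\exp(-c\sqrt{\log n})$, we have $m/n\to\infty$ if $0<c<\mu/\sqrt2$, and $m/n\to0$ if $c>\mu/\sqrt2$.
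\end{corollary}

The exponent in part (i) involves the total budget $\mu$ and not the amount given up. Lowering the training budget to $0.99\mu$ costs as much, to this order, as lowering it to $0.01\mu$. Part (ii) shows that a vanishing allocation avoids this cost for all learners at once.

\begin{remark}[Polynomially small budgets]
For $1/n\le\kappa\le\mu/2$, the same upper-bound proof has $\varepsilon=O(s_n)$ and gives $m_{\rm CDP}\le\lceil n\kappa^2e^{O(s_n)}\rceil$. In particular, a single extra record pays for a calibration budget of $n^{-1/2-o(1)}$ under zCDP.
\end{remark}

\subsection{A Problem Where Data Barely Replace Budget}

For a loss $h\ge0$, write $R_P(\theta)=\E_{Z\sim P}\,h(\theta;Z)$.

\begin{theorem}\label{thm:hard}
Fix $0<a<\mu$. Let $\nu=\nu_n\in(0,\mu]$, and let $\delta=\delta_n\to0$ with $\log(1/\delta)=o(\log n)$. For all large $n$ there are finite sets $\mathcal Z$ and $\Theta$, a loss $h$, a prior on distributions $P$, and a number $\xi_n\in[1/2,1]$ with $\xi_n\to1/2$, such that the following hold.

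\textnormal{(i)} \textbf{Full budget.} Some $\mu$-GDP mechanism with $n$ inputs satisfies, with probability $1-o(1)$,
\[
R_P(\theta)\le1+\xi_n+\delta.
\]

\textnormal{(ii)} \textbf{Reduced budget.} Every $\nu$-CDP mechanism with $N\le n+\delta ne^{as_n}$ inputs satisfies, with probability $1-o(1)$,
\[
R_P(\theta)\ge(1-7\delta)(1+\xi_n\mu/\nu).
\]
The probabilities are over $P$, the i.i.d.\ sample, and the mechanism. The $o(1)$ in \textnormal{(ii)} is uniform over $N$ and the mechanism.
\end{theorem}

\begin{remark}[Idea of the construction]
Each record carries one of $K\approx ne^{as_n}$ identities. Each set $w$ of $j=n^{o(1)}$ identities has a secret, which is held only by records with an identity in $w$. The task is to name a set of small population mass together with its secret.

The full-budget learner first selects a set with many identities from its sample. This incurs a privacy loss of about $as_n$ on events of probability $n^{-1+o(1)}$. It then reveals the secret, which incurs a large loss only on far rarer events. The two steps use different parts of the Gaussian tradeoff curve, so each can use nearly all of $\mu$.

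A learner with budget $\nu$ needs $\mu/\nu$ times as many holders of the secret. Until it has about $(\mu/\nu-1)K$ extra records, it can find them only by choosing identities of larger mass.
\end{remark}

\subsection{Instantiation to Prediction Intervals}

Fix $\alpha\in(0,1)$ and a score $S$. Let $\mathrm{Len}_P(\theta)$ be the smallest mean length of $\{y\in\mathbb R:S(X,y;\theta)\le t\}$ over thresholds $t$ whose coverage, given $\theta$, is at least $1-\alpha$. This is the length that perfect calibration would achieve.

\begin{corollary}\label{cor:length}
Fix $0<\nu<\mu$ and $0<a<\mu$. There is a sequence of regression problems, each given by a score and a prior on $P$, in which a $\mu$-GDP learner with $n$ records attains
\[
\mathrm{Len}_P(\theta)\le5(1-\alpha)+o_P(1),
\]
whereas every $\nu$-GDP learner with at most $ne^{as_n}$ records has
\[
\mathrm{Len}_P(\theta)\ge(4+\mu/\nu)(1-\alpha)-o_P(1).
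\]
\end{corollary}

In these problems, the model from an even split of $2n$ records gives shorter intervals than any model trained with a fixed budget allocation on $n(\log n)^{100}$ records.

\section{Conclusion and Discussion}\label{sec:conclusion}

We have determined the worst-case rate at which data can be exchanged for calibration budget. A fixed allocation can be much more expensive than a holdout set. An allocation below the threshold of Corollary~\ref{cor:threshold} costs $o(n)$ records for every learner and leaves the calibration noise negligible.

These results concern the training stage. The coverage of sets calibrated on reused data still needs an analysis such as that of \citet{cho}. Our hard instance has an artificial, nonconvex loss whose range grows with $n$, so it does not contradict their calculation for convex problems. Algorithm~\ref{alg:cap} needs the likelihoods of all subsamples and is not computationally efficient.

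Three questions remain open. We do not know whether the term $\zeta n$ in Theorem~\ref{thm:price}(ii) can be removed. We have not determined the sharp price for polynomially small $\kappa$. Finally, we do not know whether an unbounded factor can occur when one only needs to match the risk of a bounded loss to a fixed additive accuracy.

\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

Section~\ref{app:facts} collects standard facts. Section~\ref{app:proofs} proves the results of the main text. The proof of Theorem~\ref{thm:price} uses Theorem~\ref{thm:hard}, which is proved independently after it.

\section{Standard Facts on Differential Privacy}\label{app:facts}

\begin{lemma}\label{lem:facts}
\textnormal{(i)} For $x=\Phi(-t)$, we have $B_\mu'(x)=e^{\mu t-\mu^2/2}$ and $B_\mu(x)\ge xe^{\mu t-\mu^2/2}$. If $t\ge\mu/2$, then $B_\mu(x)\ge g_\mu x$.

\textnormal{(ii)} To prove $\mu$-GDP, it suffices to check \eqref{eq:gdp} for all ordered adjacent pairs and all events with $U'(E)\le\Phi(-\mu/2)$.

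\textnormal{(iii)} If \eqref{eq:cdp} holds, then $U\{\log(dU/dU')>\mu t+\mu^2/2\}\le e^{-t^2/2}$ for $t>0$, and $\ell(U'(E))\le\ell(U(E))+\mu$ for every $E$.
\end{lemma}

\begin{proof}
For (i), differentiation gives the derivative, which decreases in $x$. Since $B_\mu$ is concave and vanishes at zero, $B_\mu(x)\ge xB_\mu'(x)$ and $B_\mu(x)/x$ is nonincreasing.

For (ii), suppose $E$ violates \eqref{eq:gdp} and $U'(E)>\Phi(-\mu/2)$. Then $U(E^c)<\Phi(-\mu/2)$. Since $\Phi^{-1}(1-x)=-\Phi^{-1}(x)$, the event $E^c$ violates \eqref{eq:gdp} for the reversed pair.

For (iii), the tail bound is Markov's inequality with $\lambda=t/\mu$. H\"older's inequality gives $U(E)^{1+\lambda}\le U'(E)^{\lambda}e^{\lambda(1+\lambda)\mu^2/2}$. Equivalently,
\[
\ell(U'(E))^2\le(1+1/\lambda)\,\ell(U(E))^2+(1+\lambda)\mu^2.
\]
The infimum of the right side over $\lambda>0$ is $\{\ell(U(E))+\mu\}^2$.
\end{proof}

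We also use the \emph{swap coupling}. Take a uniform tuple of distinct indices containing $i$, and replace $i$ by a uniform index outside the tuple. By symmetry, the result is a uniform tuple that avoids $i$. The two tuples select datasets that differ in at most one position.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:cap}}

\begin{proof}
We begin by rewriting the output density.

\step{Step 1. Variational form.}
For positive numbers $(u_I)$, let $\pi^u(I)$ be proportional to $\pi_0(I)u_I$. For every law $\pi$, the Gibbs variational identity gives
\begin{equation}\label{eq:gibbs}
\E_\pi\log u_I-\KL(\pi\|\pi_0)
=\log\E_{\pi_0}u_I-\KL(\pi\|\pi^u)\le\log\E_{\pi_0}u_I.
\end{equation}
Taking $u_I=f_I(\theta)$ shows that the output density is $H_D/Z_D$, where
\begin{equation}\label{eq:H}
H_D(\theta)=F_D(\theta)e^{-\Delta}
=\max_{\pi\in\Pi_r}\exp\{\E_\pi\log f_I(\theta)-\KL(\pi\|\pi_0)\}
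\end{equation}
and $Z_D=\int H_D$. We have $0<H_D\le F_D$, with equality when $\pi_\theta\in\Pi_r$.

\step{Step 2. The cap is rarely active.}
Fix $i$. Let $F^+$ and $F^-$ be the output densities of ordinary subsampling given $i\in I$ and $i\notin I$. By the swap coupling, the pair $(F^+,F^-)$ satisfies \eqref{eq:cdp}. Bayes' rule and \eqref{eq:r} give
\[
\frac{\pi_\theta(i\in I)}{\pi_\theta(i\notin I)}=\frac n{N-n}\,\frac{F^+(\theta)}{F^-(\theta)},
\qquad
\frac r{1-r}=\frac n{N-n}\,e^\varepsilon.
\]
Hence $\pi_\theta(i\in I)>r$ exactly when $F^+(\theta)>e^\varepsilon F^-(\theta)$. On this set $F_D\le F^+$, so Lemma~\ref{lem:facts}(iii) bounds its $F_D$-probability by $\beta/N$. A union bound gives $Z_D\ge1-\beta$. Both $F_D$ and $H_D/Z_D$ dominate $H_D$, so their total variation distance is at most $1-Z_D\le\beta$. This proves (i).

\step{Step 3. The cap scales the privacy loss.}
Let $D'$ differ from $D$ in position $i$, and let $f_I'$ be the density of $M(D_I')$ with respect to the same measure. Fix $\lambda>0$, put $C_\lambda=e^{\lambda(1+\lambda)\mu^2/2}\ge1$, and define
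\[
u_I=f_I^{1+\lambda}(f_I')^{-\lambda}\,C_\lambda^{-\one\{i\in I\}}.
\]
Then $\int u_I\le1$ for every $I$. For $i\in I$ this is \eqref{eq:cdp}, and for $i\notin I$ we have $u_I=f_I$.

Fix $\theta$ and let $\pi$ attain the maximum in \eqref{eq:H} for $D$. The same $\pi$ is feasible for $D'$. Therefore, at this $\theta$,
\[
\begin{aligned}
H_D^{1+\lambda}H_{D'}^{-\lambda}
&\le\exp\big\{\E_\pi\log\big(f_I^{1+\lambda}(f_I')^{-\lambda}\big)-\KL(\pi\|\pi_0)\big\}\\
&=C_\lambda^{\pi(i\in I)}\exp\{\E_\pi\log u_I-\KL(\pi\|\pi_0)\}\\
&\le C_\lambda^r\,\E_{\pi_0}u_I.
\end{aligned}
\]
The last line uses the cap and \eqref{eq:gibbs}, and it no longer involves $\pi$. Integrating over $\theta$ gives $\int H_D^{1+\lambda}H_{D'}^{-\lambda}\le C_\lambda^r$.

\step{Step 4. Normalization.}
Put $\beta'=-\log(1-\beta)$. Since $Z_D\ge e^{-\beta'}$ and $Z_{D'}\le1$, the R\'enyi divergence between the output laws satisfies
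\[
D_{1+\lambda}(U\|U')=\frac1\lambda\log\E_U[(dU/dU')^\lambda]
\le(1+\lambda)\Big(\frac{r\mu^2}2+\frac{\beta'}\lambda\Big).
\]
Let $\lambda_0=\sqrt{2\beta'/(r\mu^2)}$. For $\lambda\ge\lambda_0$ we use this bound directly. For $\lambda<\lambda_0$ we use the bound at $\lambda_0$, since R\'enyi divergence is nondecreasing in its order. In both cases,
\[
\frac{D_{1+\lambda}(U\|U')}{1+\lambda}
\le(1+\lambda_0)\Big(\frac{r\mu^2}2+\frac{\beta'}{\lambda_0}\Big)
=\frac12\big(\sqrt r\,\mu+\sqrt{2\beta'}\big)^2.
\]
This proves (ii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gdp}}

\begin{proof}
Let $q=N/N'$. If $q=1$, then $\Lambda=1$ and there is nothing to prove. Otherwise fix adjacent $D,D'$ and an event $E$. Let $u$ and $u'$ be the probabilities of $E$ under $D$ and $D'$, given that the differing position is sampled. Let $u_0$ be the common probability given that it is not. The function $B=\Lambda B_\nu$ is increasing and concave. Jensen's inequality gives $u\le B(u')$ and, with the swap coupling, $u\le B(u_0)$.

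Put $x=qu'+(1-q)u_0$ and $y=qu+(1-q)u_0$. We must show $y\le B_\nu(x)$, and by Lemma~\ref{lem:facts}(ii) we may assume $x\le\Phi(-\nu/2)$. If $u_0\le x$, then $y\le qB(x)+(1-q)x$. If $u_0>x$, then $u'\le x$. Since $B'\ge1$ on $(0,x]$,
\[
y=x+q(u-u')\le x+q\{B(u')-u'\}\le x+q\{B(x)-x\}.
\]
In both cases, using $x\le B_\nu(x)/g_\nu$,
\[
y-x\le q\{\Lambda B_\nu(x)-x\}
\le q\Big\{1+\frac{(\Lambda-1)g_\nu}{g_\nu-1}\Big\}\{B_\nu(x)-x\}
\le B_\nu(x)-x.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}

\begin{proof}
By assumption $\nu$ is bounded away from zero. All estimates in Steps 1 and 2 are uniform over the learner $M$.

\step{Step 1. Upper bound for CDP.}
Fix $b'\in(\mu,b)$ and apply Theorem~\ref{thm:cap} with
\[
N=n+\lceil n\kappa^2e^{b's_n}\rceil,\qquad
\beta=\min\Big\{\frac1{\log n},\frac{\nu^2\kappa^4}{16\mu^4}\Big\}.
\]
Then $N/\beta=n^{1+o(1)}$, so $\varepsilon=(\mu+o(1))s_n$. For large $n$,
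\[
\frac1r-1=\frac{N-n}{ne^\varepsilon}\ge\kappa^2e^{b's_n-\varepsilon}
\ge\frac{2\mu^2\kappa^2}{\nu^4}\ge\frac{\mu^4}{\nu^4}-1.
\]
Hence $\sqrt r\,\mu\le\nu^2/\mu$. Moreover,
\[
\ell(1-\beta)\le2\sqrt\beta\le\frac{\nu\kappa^2}{2\mu^2}\le\nu-\frac{\nu^2}\mu.
\]
The resulting mechanism $M'$ is therefore $\nu$-CDP. It simulates $M$ once $\beta\le\gamma$, which proves the upper bound in (i).

\step{Step 2. Upper bound for GDP.}
Now let $M$ be $\mu$-GDP, and let $U,U'$ be adjacent output laws of the same $M'$. Write $x=U'(E)=\Phi(-t)$; events with $x=0$ also have $U(E)=0$. If $\ell(x)\ge\nu$, parts (iii) and (i) of Lemma~\ref{lem:facts} give
\[
U(E)\le e^{-(\ell(x)-\nu)^2/2}=xe^{\nu\ell(x)-\nu^2/2}
\le e^{\nu(\ell(x)-t)}B_\nu(x).
\]
The normal tail expansion gives $\ell(\Phi(-t))-t\to0$ as $t\to\infty$. So for each $\eta>0$ there is $x_0>0$, depending only on $\eta$ and $\mu$, such that
\[
U(E)\le(1+\eta)B_\nu(x)\qquad\text{whenever }x\le x_0.
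\]
For $x>x_0$ we have $U(E)\le1\le B_\nu(x)/x_0$. The hypothesis of Proposition~\ref{prop:gdp} thus holds with $\Lambda=O(1)$.

Suppose in addition that $\kappa\to0$. Ordinary subsampling of $M$ is $\mu$-GDP, so Theorem~\ref{thm:cap}(i) gives
\[
U(E)\le B_\mu(\min\{1,x+\beta\})+\beta=B_\nu(x)+o(1)
\]
uniformly in $x$. For $x>x_0$ this is eventually at most $(1+\eta)B_\nu(x)$. Since $\eta$ is arbitrary, we may take $\Lambda=1+o(1)$.

It suffices to prove the claim along subsequences on which $\kappa$ converges. If the limit is zero, Proposition~\ref{prop:gdp} gives a $\nu$-GDP simulator with $N'=(1+o(1))N$ inputs. If the limit is positive, it gives one with $N'=O(N)=O(ne^{b's_n})$. In either case $N'-n\le n\kappa^2e^{bs_n}+\zeta n$ for large $n$.

\step{Step 3. Lower bounds.}
Fix $a'\in(a,\mu)$ and apply Theorem~\ref{thm:hard} with $a'$ and $\delta=\kappa^2/\log n$. Since $\mu/\nu\ge1+\kappa^2/(2\mu^2)$ and $\delta=o(\kappa^2)$, for large $n$ we have
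\[
(1-7\delta)(1+\xi_n\mu/\nu)>1+\xi_n+\delta.
\]
Consider the event $R_P(\theta)\le1+\xi_n+\delta$. Averaged over the prior, it has probability $1-o(1)$ under the $\mu$-GDP learner. It has probability $o(1)$ under every $\nu$-CDP mechanism with at most $n+\delta ne^{a's_n}$ inputs. For each such mechanism, some $P$ therefore gives total variation distance $1-o(1)>\gamma$. Both prices exceed $\delta ne^{a's_n}$, which is at least $n\kappa^2e^{as_n}$ for large $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
Throughout, $n$ is sufficiently large.

\step{Step 1. The learning problem.}
Set
\[
\begin{gathered}
K=\lceil ne^{as_n}\rceil,\qquad T=s_n^2/\delta,\qquad d_0=\lceil T^5\rceil,\qquad j=d_0^2,\qquad
\xi=\xi_n=\frac12+\frac{3n}{2K},\\
c_*=\lfloor(1-\delta)\xi j\rfloor,\qquad \mu_1=(1-\delta)\mu,\qquad
L=\big\lceil e^{\mu_1^2(c_*-d_0)^2/2}\big\rceil.
\end{gathered}
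\]
Then $j=n^{o(1)}$, $\delta\sqrt j/s_n\to\infty$, and $2d_0<c_*\le j$.

Let $\mathcal W$ be the family of $j$-element subsets of $[K]$. A record is a pair $(i,\tau)$, where $i\in[K]$ is its identity and the table $\tau$ assigns an element of $[L]$ to each $w\in\mathcal W$ containing $i$. The space $\mathcal Z$ consists of all such pairs.

Under the prior, $p\sim\mathrm{Dirichlet}(1,\dots,1)$ is a distribution on $[K]$, and $\sigma:\mathcal W\to[L]$ is an independent uniformly random function. A record from $P$ has identity $i\sim p$, and its table is the restriction of $\sigma$ to the sets containing $i$. Let $\Theta=\mathcal W\times[L]$. The loss $h((w,v);(i,\tau))$ is zero if $i\notin w$, and otherwise equals
\[
\frac{K+n}j\Big(1+\frac\mu\nu\one\{\tau(w)\ne v\}\Big).
\]
Writing $p(w)=\sum_{i\in w}p_i$, we have
\begin{equation}\label{eq:risk}
R_P(w,v)=\frac{(K+n)p(w)}j\Big(1+\frac\mu\nu\one\{\sigma(w)\ne v\}\Big).
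\end{equation}

\step{Step 2. The full-budget learner.}
Given an arbitrary dataset of $n$ records, draw $j$ identities independently from the equal mixture of the empirical distribution of identities and the uniform distribution on $[K]$. If two draws coincide, output a failure symbol $\bot$. Otherwise they form a set $w$. Let $A(w)$ be the probability of obtaining $w$.

Let $c(w)$ count the records with identity in $w$, and let $c(w,v)$ count those among them whose table has $\tau(w)=v$. Define
\[
\begin{aligned}
d(w,v)&=\min\big\{c_*,\ \max\{c_*-c(w,v),\ c(w)-c(w,v)\}\big\},\\
\psi(d)&=\delta^2d+\tfrac12\mu_1^2(d-d_0)_+^2 .
\end{aligned}
\]
The integer $d(w,v)$ lies in $[0,c_*]$ and changes by at most one when a record is replaced. Given $w$, output $(w,v)$ with probability
\[
G(v\mid w)=(1-\delta)e^{-\psi(d(w,v))},
\]
and output $\bot$ with the remaining probability. At the end, $\bot$ is replaced by a fixed element of $\Theta$. This is post-processing, so we keep $\bot$ in the analysis.

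We check that these probabilities sum to at most one. For $v\ne v'$ we have $c(w)-c(w,v')\ge c(w,v)$, and so $d(w,v)+d(w,v')\ge c_*$. Thus at most one $v$ has $d(w,v)<d_0$. Next, $d(w,v)<c_*$ requires that $v$ be held by at least one record and that fewer than $c_*$ records hold other values. Hence
\begin{equation}\label{eq:few}
\#\{v:d(w,v)<c_*\}\le c_*\le j.
\end{equation}
Also $Le^{-\psi(c_*)}\le2e^{-\delta^2c_*}$. Since $\delta^2d_0\ge T^3$, it follows that
\begin{equation}\label{eq:omega}
\sum_{v:\,d(w,v)\ge d_0}G(v\mid w)\le(j+2)e^{-\delta^2d_0}\le e^{-T^3/2}=:\omega.
\end{equation}
We have $\omega=o(\delta^2)$ and $\omega=o(\Phi(-T))$. In particular $\sum_vG(v\mid w)\le1-\delta/2$. The mechanism is well defined, and $\bot$ has probability at least $\delta/2$ on every dataset.

\step{Step 3. Privacy on events of probability at least $\Phi(-T)$.}
Use primes for quantities computed on an adjacent dataset. In one draw, each identity has probability at least $1/(2K)$. A replacement raises at most one of these probabilities, and by at most $1/(2n)$. Since $A(w)$ is $j!$ times their product over $w$, and the $j$ draws can be coupled one at a time,
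\begin{equation}\label{eq:A}
A(w)\le(1+K/n)A'(w),\qquad \sum_w(A(w)-A'(w))_+\le j/n.
\end{equation}
If $d(w,v)<d_0$, then $G(v\mid w)\le e^{\delta^2}G'(v\mid w)$. For an event $E$ not containing $\bot$, with $x=U'(E)$, \eqref{eq:omega} and \eqref{eq:A} give
\[
U(E)\le e^{\delta^2}\sum_{(w,v)\in E}A(w)G'(v\mid w)+\omega
\le e^{\delta^2}\big(x+\min\{Kx/n,\ j/n\}\big)+\omega.
\]
Apply this to the complement of $\{\bot\}$, in both orders. Since $j/n=o(\delta^2)$, we obtain $|U(\bot)-U'(\bot)|=O(\delta^2)$, and hence $U(\bot)\le(1+O(\delta))U'(\bot)$. Therefore every event $E$, with $x=U'(E)$, satisfies
\begin{equation}\label{eq:bulk}
U(E)\le(1+o(1))\big(x+\min\{Kx/n,\ j/n\}\big)+\omega.
\end{equation}
Here and in Step 4, all $o(\cdot)$ terms are uniform over datasets and events.

Write $x=\Phi(-t)$. By Lemma~\ref{lem:facts}(ii) we may assume $t\ge\mu/2$. Suppose $t\le T$, so that $\omega=o(x)$. If $x\ge j/(\delta n)$, the minimum in \eqref{eq:bulk} is at most $\delta x$. Otherwise $x\le n^{-1+o(1)}$, so $t\ge(1-o(1))s_n$. Because $a<\mu$, the minimum is then at most
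\[
2e^{as_n}x=o\big(xe^{\mu t-\mu^2/2}\big).
\]
In both cases Lemma~\ref{lem:facts}(i) gives $U(E)\le(1/g_\mu+o(1))B_\mu(x)\le B_\mu(x)$.

\step{Step 4. Privacy on rarer events.}
Suppose $t>T$. Then $x<\delta/2$, so $\bot\notin E$. Let $E_1$ consist of the outcomes in $E$ with $d(w,v)=c_*$ or $\mu_1(d(w,v)-d_0)\le t$, and let $E_2=E\setminus E_1$.

We have $d'\le\min\{c_*,d+1\}$ and $\psi(d+1)-\psi(d)\le\delta^2+\mu_1^2\{(d-d_0)_++1/2\}$. On $E_1$, therefore, $G/G'\le e^{\delta^2+\mu_1t+\mu^2/2}$. By \eqref{eq:A} and Lemma~\ref{lem:facts}(i),
\[
U(E_1)\le(1+K/n)\,e^{\delta^2+\mu^2-\delta\mu t}\,B_\mu(x)=o(B_\mu(x)),
\]
since $\delta\mu t\ge\mu s_n^2$ whereas $\log(1+K/n)=O(s_n)$.

For each $w$, \eqref{eq:few} shows that at most $j$ values $v$ give an outcome in $E_2$. Each has $G(v\mid w)\le e^{-\delta^2d_0-t^2/2}$. Hence
\[
U(E_2)\le\omega e^{-t^2/2}\le\omega\,\Phi(\mu-t)=o(B_\mu(x)),
\]
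where the second inequality holds for all sufficiently large $t$. Steps 3 and 4 together show that the learner is $\mu$-GDP.

\step{Step 5. Risk of the full-budget learner.}
Implement each draw by a fair coin, followed by the choice of a uniform record or a uniform identity. Two draws pick the same record with probability at most $1/n$. Two different records share an identity with prior probability $2/(K+1)$, and a uniform identity matches another draw with probability $1/K$. So the draws are distinct with probability $1-O(j^2/n)=1-o(1)$.

Let $k\sim\mathrm{Bin}(j,1/2)$ be the number of draws that pick a record. Condition on the coins, the chosen positions, and the $j$ distinct identities. By Dirichlet conjugacy, $p(w)\sim\mathrm{Beta}(j+k,K-j)$. Given $p$ as well, $c(w)-k\sim\mathrm{Bin}(n-k,p(w))$. A $\mathrm{Beta}(b_1,b_2)$ variable has variance at most $b_1/(b_1+b_2)^2$. Chebyshev's inequality therefore gives, in turn,
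\[
k=\tfrac12j+O_P(\sqrt j),\qquad Kp(w)=\tfrac32j+O_P(\sqrt j),\qquad c(w)=\xi j+O_P(\sqrt j).
\]
Since $\delta\sqrt j\to\infty$, we have $c(w)\ge c_*$ with probability $1-o(1)$. All tables agree with $\sigma$, so on this event $d(w,\sigma(w))=0$, and the output is $(w,\sigma(w))$ with probability $1-\delta$. By \eqref{eq:risk}, its risk is
\[
\tfrac32(1+n/K)+O_P(j^{-1/2})=1+\xi+o_P(\delta).
\]
This proves (i).

\step{Step 6. A set with many holders has large mass.}
Let $M'$ be $\nu$-CDP with $N\le n+\delta K$ inputs, and let $(w,v)$ be its output. Now $c(w)$ denotes the count in its sample. Given the sample and $\sigma$, the output is independent of $p$. Conditionally on the sample, $\sigma$, and the output,
\[
p(w)\sim\mathrm{Beta}\big(j+c(w),\ K+N-j-c(w)\big).
\]
The variance of this law is at most $1/j$ times its squared mean. With probability at least $1-1/(\delta^2j)$, therefore,
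\begin{equation}\label{eq:mass}
\frac{(K+n)p(w)}j\ge(1-\delta)\frac{K+n}{K+N}\Big(1+\frac{c(w)}j\Big)
\ge(1-2\delta)\Big(1+\frac{c(w)}j\Big).
\end{equation}

\step{Step 7. A secret with few holders cannot be released.}
Put $V=\mu\xi j$, $J=(1-5\delta)V/\nu$, and $\eta=K^{-2j}$. Our choice of parameters gives
\[
\ell(1/L)\ge\mu_1(c_*-d_0)\ge(1-3\delta)V,\qquad
\ell(\eta)=2\sqrt{j\log K}\le\delta V.
\]
Fix the $N$ identities, a set $w$ with $c(w)\le J$, and all values of $\sigma$ except $\sigma(w)$. Let $D_v$ be the sample obtained when $\sigma(w)=v$, and put
\[
x_v=\mathbb P\{M'(D_v)=(w,v)\},\qquad y_v=\mathbb P\{M'(D_1)=(w,v)\}.
\]
The datasets $D_v$ and $D_1$ differ in at most $J$ positions. If $x_v>\eta$, repeated use of Lemma~\ref{lem:facts}(iii) gives
\[
\ell(y_v)\le\ell(\eta)+\nu J\le(1-4\delta)V.
\]
Since $\sum_vy_v\le1$, the number of such $v$ is at most
\[
e^{(1-4\delta)^2V^2/2}\le e^{(1-3\delta)^2V^2/2}\,e^{-\delta^2V^2/2}\le L\eta.
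\]
Thus $L^{-1}\sum_vx_v\le2\eta$. Under the conditioning, $\sigma(w)$ is uniform on $[L]$. Averaging over the other secrets, summing over at most $K^j$ sets, and then averaging over the identities, we find that the output satisfies
\begin{equation}\label{eq:secret}
\mathbb P\{v=\sigma(w)\text{ and }c(w)\le J\}\le2K^{-j}.
\end{equation}

\step{Step 8. Risk of the reduced-budget learner.}
By \eqref{eq:secret}, with probability $1-o(1)$ inequality \eqref{eq:mass} holds and either $v\ne\sigma(w)$ or $c(w)>J$. In the first case \eqref{eq:risk} is at least $(1-2\delta)(1+\mu/\nu)$. In the second it is at least $(1-2\delta)\{1+(1-5\delta)\xi\mu/\nu\}$. Both are at least $(1-7\delta)(1+\xi\mu/\nu)$. The failure probability is at most $1/(\delta^2j)+2K^{-j}$, which depends on neither $M'$ nor $N$. This proves (ii).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:length}}

\begin{proof}
Use the problem of Theorem~\ref{thm:hard} with some $a'\in(a,\mu)$ and $\delta=1/\log n$, so that $ne^{as_n}\le\delta ne^{a's_n}$ for large $n$. Let the covariate $X$ be a record of that problem, and let $Y$ be independent and uniform on $[-1,1]$. Use the score
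\[
S(x,y;\theta)=\frac{|y|}{1+h(\theta;x)}.
\]
The responses are independent of the covariates and the prior. Conditioning on them shows that Theorem~\ref{thm:hard}(ii) still applies to learners that see them.

At threshold $t\ge0$, the mean interval length is $2t(1+R_P(\theta))$. For $\theta=(w,v)$, the loss vanishes unless the identity lies in $w$, so the coverage lies between $\min\{t,1\}$ and $t+p(w)$. The least threshold with coverage $1-\alpha$ is therefore in $[1-\alpha-p(w),\,1-\alpha]$. By the Cauchy--Schwarz inequality,
\[
\E\max_wp(w)^2\le j\,\E\sum_ip_i^2=\frac{2j}{K+1}\to0.
\]
Hence $\mathrm{Len}_P(\theta)=\{2(1-\alpha)+o_P(1)\}(1+R_P(\theta))$ uniformly in $\theta$. Substituting the risk bounds $3/2+o(1)$ and $1+\mu/(2\nu)-o(1)$ completes the proof.
\end{proof}

\end{document}
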